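\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\iu}{\mathrm{i}}

\title{Wasserstein Concentration from Empirical Moments\\ via Coin Tossing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of a theorem of Amini and Vinas: the empirical measure of a dependent triangular array concentrates around its mean in the 1-Wasserstein distance if every empirical moment has vanishing variance and the entries have sub-Gaussian moments up to a growing order. The proof uses only Taylor's formula and the variance of a sum of coin tosses. Giving the coins in Bernstein's construction the mean $\sin(\epsilon x)$ approximates all Lipschitz functions at once on the whole line, so that no truncation, compactness, Jackson theorem or Fourier inversion is needed. The same argument proves the theorem for random vectors.
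\end{abstract}

\section{Introduction}

For dependent data, such as the eigenvalues of a random matrix, moments are often the only accessible statistics of the empirical measure $\mu_n$. Amini and Vinas~\cite{AV} showed that this information is enough for concentration in the 1-Wasserstein metric. Under a mild tail condition, if each moment of $\mu_n$ has vanishing variance, then $\ex W_1(\mu_n,\ex\mu_n)\to0$. The measures $\ex\mu_n$ need not converge, and for each $n$ they may have only finitely many moments.

Their proof restricts the Lipschitz test functions to an interval $[-B,B]$, extracts a finite net, and replaces its members by Chebyshev--Jackson polynomials. (For compactly supported measures, Jackson's theorem is used similarly in~\cite{KV}.) These polynomials grow quickly outside the interval, so their degrees and coefficients must be balanced against a tail estimate. Elementary approximation rates are too slow for this balance.

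Other standard routes from moments to $W_1$ also rely on substantial tools. One can pass to subsequences and apply the method of moments for random measures~\cite[Section~3.3]{FK}. This rests on weak compactness and uniqueness in the moment problem, and the resulting weak convergence must then be upgraded to $W_1$. One can bound $W_1$ through characteristic functions, using Parseval's or Plancherel's theorem together with a truncation when the support is unbounded~\cite{BL,BG}. There is also the moment comparison inequality of Rigollet and Weed~\cite[Theorem~4]{RW}, but it assumes moment generating functions that are finite everywhere and does not apply directly.

In this note, we prove the theorem from the definitions in two short steps. Taylor's formula shows that every trigonometric polynomial concentrates. A coin-tossing experiment then shows that finitely many trigonometric polynomials control $W_1$ to any prescribed accuracy. The first step puts no restriction on degrees or coefficients, so nothing has to be balanced.

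The ingredients are classical. The first step is the usual moment expansion of a characteristic function~\cite[Sections~26 and~30]{Bil}. The second adapts Bernstein's proof of the Weierstrass theorem~\cite{Ber}, with Kac's variance estimate for Lipschitz functions~\cite{Kac}. Trigonometric approximation is a known route to L\'evy's continuity theorem~\cite[Chapter~5]{Kal}, and D\"obler~\cite{Dob} proves that theorem without tightness by adding Gaussian noise. Our contribution is to run Bernstein's construction with coins of mean $\sin(\epsilon x)$. This single device does the work of the truncation, the net and the Jackson approximation.

\section{Preliminaries}

We write $\mu(f)=\int f\,d\mu$, and $\Lip(1)$ for the real functions that are $1$-Lipschitz in the Euclidean norm. For probability measures on $\reals^d$ with finite first moments,
\begin{equation}\label{eq:W1}
    W_1(\mu,\nu)=\sup\bigl\{|\mu(f)-\nu(f)| : f\in\Lip(1),\ f(0)=0\bigr\}.
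\end{equation}
The normalization $f(0)=0$ does not change the supremum. Given an array $\{Y_{i,n}\}_{i=1}^n$, put
\[
    \mu_n=\frac1n\sum_{i=1}^n\delta_{Y_{i,n}},\qquad
    \bar\mu_n=\ex\mu_n,\qquad
    \varpi_n=\mu_n-\bar\mu_n .
\]
A \emph{trigonometric polynomial} on $\reals^d$ is a finite linear combination of functions $e^{\iu\langle u,x\rangle}$ with $u\in\reals^d$. This class is closed under sums and products.

\subsection{The \texorpdfstring{$\Psi_r$}{Psi-r} Norm and Even Moments}

The tail condition of~\cite{AV} is expressed through the following norm.

\begin{definition}[$\Psi_r$ Norm]
For $r\ge2$, put $\Psi_r(x)=\sum_{j=1}^{\lfloor r/2\rfloor}x^{2j}/j!$ and
\[
    \norm{X}_{\Psi_r}=\inf\bigl\{K>0:\ex\,\Psi_r(|X|/K)\le1\bigr\}.
\]
\end{definition}

Suppose that $\norm{X}_{\Psi_r}\le\zeta$. By monotonicity, $\ex\,\Psi_r(|X|/K)\le1$ for all $K>\zeta$. Keeping one term of the sum and letting $K\downarrow\zeta$ gives
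\begin{equation}\label{eq:moments}
    \ex X^{2k}\le k!\,\zeta^{2k}\qquad\text{for all integers }1\le k\le r/2 .
\end{equation}
We need nothing else about this norm.

\section{Main Results}

We prove the main theorem of~\cite{AV} under its original hypotheses.

\begin{theorem}[Amini--Vinas]\label{thm:main}
Consider a real-valued triangular array $\{Y_{i,n}\}_{i=1}^n$ with the following properties.
\begin{enumerate}[(a)]
    \item \textbf{Tails:} For some $\zeta>0$ and some sequence $r_n\to\infty$, we have $\norm{Y_{i,n}}_{\Psi_{r_n}}\le\zeta$ for all $i\le n$.
    \item \textbf{Moments:} For each integer $k\ge1$,
    \[
        \lim_{n\to\infty}\var\Bigl(\frac1n\sum_{i=1}^nY_{i,n}^k\Bigr)=0 .
    \]
\end{enumerate}
Then $\ex\,W_1(\mu_n,\bar\mu_n)\to0$.
\end{theorem}

\subsection{Extension to Random Vectors}

In higher dimensions, it is enough to check the hypotheses one direction at a time.

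\begin{theorem}[Amini--Vinas]\label{thm:vector}
Let the $Y_{i,n}$ take values in $\reals^d$, with $d$ fixed. Suppose that for each unit vector $\theta$, the array $\{\langle\theta,Y_{i,n}\rangle\}$ satisfies (a) and (b) with a constant $\zeta(\theta)<\infty$. Then $\ex\,W_1(\mu_n,\bar\mu_n)\to0$.
\end{theorem}

The statement in~\cite{AV} also assumes $\sup_n\bar\mu_n(\norm{x})<\infty$, which is not needed as a separate hypothesis. The proof there quotes from~\cite{BayGuo} a bound on $W_1$ by a constant $C(d)$ times the largest $W_1$ distance between one-dimensional projections. No such linear bound holds for $d\ge2$; see~\cite[Theorem~1.1]{NS}, and~\cite[Theorem~1.1]{BG} for a valid H\"older substitute. Our proof uses no comparison of this kind.

\section{Trigonometric approximations}

We round each point $x$ at random to a finite grid, in such a way that the rounding probabilities are trigonometric polynomials in $x$.

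\begin{lemma}[Approximation by Coin Tossing]\label{lem:coins}
For every $\epsilon>0$, there are points $z_0,\dots,z_m\in\reals$ and trigonometric polynomials $p_0,\dots,p_m$ such that
\[
    \Bigl|f(x)-\sum_{j=0}^m f(z_j)\,p_j(x)\Bigr|\le\epsilon(1+x^2)
    \qquad\text{for all }f\in\Lip(1)\text{ and }x\in\reals .
\]
\end{lemma}

\begin{proof}
Fix an integer $m\ge\epsilon^{-4}$. Given $x$, let $\xi_1,\dots,\xi_m\in\{-1,1\}$ be independent with mean $\sin(\epsilon x)$, and put $Z_x=(\xi_1+\dots+\xi_m)/(\epsilon m)$. Then $Z_x$ takes the value $z_j=(2j-m)/(\epsilon m)$ with probability
\[
    p_j(x)=2^{-m}\binom mj\bigl(1+\sin(\epsilon x)\bigr)^j\bigl(1-\sin(\epsilon x)\bigr)^{m-j},
\]
which is a trigonometric polynomial. The mean of $Z_x$ is $\sin(\epsilon x)/\epsilon$, and its variance is at most $1/(\epsilon^2m)\le\epsilon^2$. Since $|\sin u-u|\le u^2$ for all real $u$,
\begin{equation}\label{eq:rounding}
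    \ex|Z_x-x|\le\sqrt{\var Z_x}+\Bigl|\frac{\sin(\epsilon x)}{\epsilon}-x\Bigr|\le\epsilon(1+x^2).
\end{equation}
Finally, $\sum_jf(z_j)p_j(x)=\ex f(Z_x)$, and $|f(x)-\ex f(Z_x)|\le\ex|Z_x-x|$.
\end{proof}

\section{Proof of Main Result (Scalar Case)}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that
\begin{equation}\label{eq:trig}
    \ex|\varpi_n(p)|\to0\qquad\text{for every trigonometric polynomial }p .
\end{equation}
By linearity, we may take $p(x)=e^{\iu tx}$ with $t\in\reals$. Fix $k\ge1$ and let $n$ be so large that $r_n\ge2k$. The function $p$ differs from its Taylor polynomial of degree $2k-1$ by at most $(tx)^{2k}/(2k)!$. As $\varpi_n(1)=0$ and $\ex\mu_n=\bar\mu_n$, this gives
\[
    \ex|\varpi_n(p)|\le\sum_{\ell=1}^{2k-1}\frac{|t|^\ell}{\ell!}\,\ex|\varpi_n(x^\ell)|
    +\frac{2t^{2k}}{(2k)!}\,\bar\mu_n(x^{2k}).
\]
By (b), $\ex|\varpi_n(x^\ell)|\le\sqrt{\var\mu_n(x^\ell)}\to0$ for each $\ell$. By~\eqref{eq:moments} and $(2k)!\ge(k!)^2$, the last term is at most $2(t\zeta)^{2k}/k!$. Letting $n\to\infty$ and then $k\to\infty$ proves~\eqref{eq:trig}.

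Now fix $\epsilon>0$ and take $z_j,p_j$ from Lemma~\ref{lem:coins}. If $f\in\Lip(1)$ and $f(0)=0$, then $|f(z_j)|\le|z_j|$, and so
\[
    |\varpi_n(f)|\le\sum_{j=0}^m|z_j|\,|\varpi_n(p_j)|+\epsilon\,(\mu_n+\bar\mu_n)(1+x^2).
\]
The right side does not involve $f$, so by~\eqref{eq:W1} it bounds $W_1(\mu_n,\bar\mu_n)$. Since $\bar\mu_n(x^2)\le\zeta^2$ by~\eqref{eq:moments},
\begin{equation}\label{eq:final}
    \ex\,W_1(\mu_n,\bar\mu_n)\le\sum_{j=0}^m|z_j|\,\ex|\varpi_n(p_j)|+2\epsilon(1+\zeta^2).
\end{equation}
The finite sum tends to zero by~\eqref{eq:trig}, and $\epsilon$ was arbitrary.
\end{proof}

\section{Proof of Vector Extension (Theorem~\ref{thm:vector})}

The only change is that each coordinate gets its own coins.

\begin{proof}[Proof of Theorem~\ref{thm:vector}]
Every exponential $e^{\iu\langle u,x\rangle}$ has the form $e^{\iu t\langle\theta,x\rangle}$ with $t\in\reals$ and $\norm{\theta}=1$. Applying~\eqref{eq:trig} to the arrays $\{\langle\theta,Y_{i,n}\rangle\}$ and using linearity, we see that~\eqref{eq:trig} holds on $\reals^d$.

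Fix $\epsilon>0$. For $x\in\reals^d$, let $Z_x=(Z_{x_1},\dots,Z_{x_d})$ have independent coordinates, each constructed as in Lemma~\ref{lem:coins}. For $J=(j_1,\dots,j_d)\in\{0,\dots,m\}^d$, this vector equals $z_J=(z_{j_1},\dots,z_{j_d})$ with probability $p_J(x)=\prod_{s=1}^dp_{j_s}(x_s)$, which is again a trigonometric polynomial. Summing~\eqref{eq:rounding} over the coordinates gives, for all $f\in\Lip(1)$,
\[
    \Bigl|f(x)-\sum_Jf(z_J)\,p_J(x)\Bigr|\le\ex\norm{Z_x-x}\le\epsilon\bigl(d+\norm{x}^2\bigr).
\]
By~\eqref{eq:moments}, $\bar\mu_n(\norm{x}^2)\le\sum_{s=1}^d\zeta(e_s)^2$, where $e_1,\dots,e_d$ is the standard basis. Integrating the last display as in the derivation of~\eqref{eq:final}, we obtain
\[
    \ex\,W_1(\mu_n,\bar\mu_n)\le\sum_J\norm{z_J}\,\ex|\varpi_n(p_J)|
    +2\epsilon\Bigl(d+\sum_{s=1}^d\zeta(e_s)^2\Bigr).
\]
The sum over $J$ is finite and tends to zero by~\eqref{eq:trig}. Since $\epsilon$ was arbitrary, the theorem follows.
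\end{proof}

\end{document}
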